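\documentclass[12pt,fleqn]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\begin{document}

\title{\bf The domain of the $1/N$ expansion\\ for quadratic discrepancies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The moment generating function of a quadratic discrepancy of $N$ random points
has a formal expansion in $1/N$. Van Hameren and Kleiss argued that instantons
confine it to a half-plane, which is $\re z<\pi^2/2$ for the one-dimensional
$L_2^*$-discrepancy. For every continuous kernel we prove the expansion, with
factorial remainder bounds, on the largest connected domain around the origin
on which it can hold, and we show that this domain extends beyond the
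half-plane. For the one-dimensional $L_2^*$-discrepancy its boundary is
asymptotic to the curve $\re z=3\log(4|z|/e)$. In every dimension $s\ge2$ the
expansion for the $L_2^*$-discrepancy fails on the real axis strictly before
the first singularity of the limiting generating function. For large $s$ this
happens at $z=s\log(4s\log s/e)+o(s)$.
\end{abstract}

\section{Introduction}
The error of a numerical integration depends on how evenly the integration
points cover the domain, and discrepancies measure this. A value of the
discrepancy is informative only when it is compared with the values that random
points would give. One therefore wants to know the law of the discrepancy $D_N$
of $N$ random points, or its generating function $G_N(z)=\E[e^{zD_N}]$.

For quadratic discrepancies, van Hameren and Kleiss \cite{HK} wrote $G_N$ as a
path integral and derived a formal series in $1/N$ from it. The first
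corrections were computed in \cite{HK2}. In \cite{HK} it was also found that
instantons of negative action appear once a real $z$ passes a threshold. The
conclusion drawn there is that a vertical `wall' stands in the complex plane,
with no large-$N$ limit to its right. For the $L_2^*$-discrepancy in one
dimension, which is the Cram\'er--von Mises statistic, the wall was placed at
$\re z=\pi^2/2$, through the first singularity of the limit.

Several rigorous results are related to this picture. For real parameters, and
a unique non-degenerate minimum of the action, Laplace's method for sums of
independent vectors was developed by Bolthausen \cite{Bol}, and carried to every
fixed order by Albeverio and Liang \cite{AL}. G\"otze \cite{Got} obtained
expansions for the distribution functions of von Mises statistics. Real
thresholds of mean-field models on the circle are determined in \cite{MR}. For
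complex $z$ beyond the threshold, the closest work we know is that of Shamis and
Zeitouni \cite{SZ} on the Curie--Weiss model, where the path integral is
one-dimensional. They showed that the Gaussian limit survives in part of the
region to the right of the critical line.

In this paper we study the largest domain $\Omega$ around the origin on which
$G_N$ does not grow exponentially. For a class of discrepancies that contains
all continuous kernels and the Lego discrepancy, we prove that the series is
valid throughout $\Omega$, with an exponentially small error after suitable
truncation (Theorem~\ref{T1}). For continuous kernels, $\Omega$ contains the
whole vertical line through the threshold except its real point
(Theorem~\ref{T2}). The conclusion of \cite{HK} is thus correct on the real axis
but not away from it. For the Lego discrepancy, other than with two equal bins,
the points of this line outside $\Omega$ form an explicit arithmetic progression
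(Theorem~\ref{T3}).

For the $L_2^*$-discrepancy we show that the threshold coincides with the first
singularity only in dimension one, and we find its asymptotics in high dimension
(Theorem~\ref{T4}). Our main result is Theorem~\ref{T5}: in dimension one, the
boundary of $\Omega$ satisfies
\[
 \re z=3\log\frac{4|z|}{e}+o(1)\qquad(|z|\to\infty).
\]
The expansion therefore holds at points of arbitrarily large real part.

\section{General formalism}
Let $x_1,\dots,x_N$ be independent and uniform in $\K=[0,1]^s$. Integrals
without a stated measure are Lebesgue integrals over $\K$. We write a quadratic
discrepancy as
\begin{equation}
 D_N=\frac1N\sum_{k,l=1}^N\mathcal B(x_k,x_l)
    =\frac1N\Big\|\sum_{k=1}^Nh(x_k)\Big\|^2,\qquad
 \mathcal B(x,x')=\langle h(x),h(x')\rangle ,
\end{equation}
where $h$ maps $\K$ into a real separable Hilbert space $\Hs$. {\em Throughout,
$h$ is measurable, has relatively compact range, satisfies $\int h=0$, and is
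not zero almost everywhere.} If $\mathcal B$ is continuous then so is $h$, and
the range is compact. We put $b=\sup\|h\|$ and $z=\beta+iy$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the trace class
operator $\Gamma=\int h\otimes h$. The zeroth order term of \cite{HK} is
\begin{equation}
 G_\infty(z)=\prod_n(1-2z\lambda_n)^{-1/2},\qquad
 z\in\mathbb C\setminus[z_*,\infty),\qquad z_*=\frac1{2\lambda_1}.
\end{equation}

Let $u$ be the upper semicontinuous regularization of
$\limsup_NN^{-1}\log|G_N|$. Since $0\le D_N\le Nb^2$, the function $u$ is
subharmonic and $u(z)\le b^2\max(\beta,0)$. We define the {\em perturbative
domain} $\Omega$ as the component of the interior of $\{u\le0\}$ that contains
the open left half-plane, and we call $\partial\Omega$ {\em the wall}. By
Hartogs' lemma,
\begin{equation}
 |G_N|\le e^{o(N)}\quad\text{uniformly on compact subsets of }\Omega .
 \label{subexp}
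\end{equation}
For the potential theory used in this paper we refer to \cite{Ran}.

\subsection{The path integral}
For $v\in\Hs$ and a probability density $\rho$ on $\K$, put
\[
 \phi_v(x)=\langle v,h(x)\rangle,\qquad m(\rho)=\int h\rho,\qquad
 I(\rho)=\int\rho\log\rho .
\]
The following bound uses the contour of \cite[Proposition 2.1]{SZ} for finitely
many modes of the field, and the Gaussian measure for the others.

\begin{lemma}\label{L1}
If $\beta>0$, then
\[
 \limsup_{N\to\infty}\frac1N\log|G_N(z)|\le\Theta(z)
 :=\sup_{v\in\Hs}\Big[\log\Big|\int e^{2z\phi_v}\Big|-\beta\|v\|^2\Big].
\]
\end{lemma}

\begin{proof}
Choose an orthogonal projection $P$ of finite rank $d$ such that
$h^\perp=(1-P)h$ satisfies $\sup\|h^\perp\|\le\ep$. Let $\gamma$ be the centered
Gaussian field with covariance $\langle h^\perp(x),h^\perp(x')\rangle$, and let
$g^2=2z/N$. Gaussian integration and the independence of the points give
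\[
 G_N(z)=\Big(\frac{zN}\pi\Big)^{d/2}\int_{P\Hs}e^{-zN\|v\|^2}\,
 \E\Big[\Big(\int e^{2z\phi_v+g\gamma}\Big)^N\Big]dv .
\]
The $L^p$ norm of a standard normal variable is at most $\sqrt p$. Hence, for
every $x$,
\[
 \big(\E|e^{g\gamma(x)}-1|^N\big)^{1/N}\le
 \delta:=\sum_{j\ge1}\frac{(\ep\sqrt{2|z|j})^j}{j!}.
\]
By Minkowski's inequality, the integrand of the $v$-integral is bounded in
modulus by $M(v)^N$, where
\[
 M(v)=e^{-\beta\|v\|^2}\Big(\Big|\int e^{2z\phi_v}\Big|
      +\delta e^{2\beta b\|v\|}\Big)\le e^{\Theta(z)}+\delta e^{\beta b^2}.
\]
As $M$ is integrable over $P\Hs$, the upper limit is at most
$\log(e^{\Theta(z)}+\delta e^{\beta b^2})$. Finally, $\delta\to0$ as $\ep\to0$.
\end{proof}

On the real axis the situation is the standard one of large deviation theory.
Define
\begin{equation}
 z_c=\inf\{I(\rho)/\|m(\rho)\|^2:\ m(\rho)\ne0\}. \label{zc}
\end{equation}
The Gibbs principle $\log\int e^\phi=\max_\rho[\int\phi\rho-I(\rho)]$ gives
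\begin{equation}
 \log\int e^{2\beta\phi_v}-\beta\|v\|^2
 =\max_\rho\big[\beta\|m(\rho)\|^2-I(\rho)-\beta\|v-m(\rho)\|^2\big].
 \label{gibbs}
\end{equation}
So $z_c$ is also the largest number for which
\begin{equation}
 \log\int e^{\phi_v}\le\frac{\|v\|^2}{4z_c}\qquad\text{for all }v\in\Hs .
 \label{subg}
\end{equation}
Pinsker's inequality gives $z_c\ge1/(2b^2)$, and small $v$ in \eqref{subg} gives
$z_c\le z_*$. By \eqref{subg}, $\Theta(z)=0$ for $0<\beta\le z_c$. On the other
hand, Jensen's inequality with respect to $\rho^{\otimes N}$ gives
\begin{equation}
 \frac1N\log G_N(\beta)\ge\beta\|m(\rho)\|^2-I(\rho)\qquad(\beta>0).
 \label{lower}
\end{equation}
Consequently
\begin{equation}
 \{\re z<z_c\}\subset\Omega,\qquad\Omega\cap\mathbb R=(-\infty,z_c).
 \label{real}
\end{equation}
In particular $\Omega$ contains the origin and does not meet $[z_*,\infty)$.

\subsection{Perturbation theory}
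We recall the series of \cite{HK} in a convenient form. For a field $\psi$ with
$\int\psi=0$ let $J_p=\int\psi^p$. Define polynomials $V_j$ and $P_l$ in the
$J_p$ by the formal identities
\begin{equation}
 \log\int e^{t\psi}=\tfrac12t^2J_2+\sum_{j\ge3}t^jV_j,\qquad
 \exp\Big(\sum_{j\ge3}t^{j-2}V_j\Big)=\sum_{l\ge0}t^lP_l . \label{PV}
\end{equation}
Let $c_k(z)$ be the result of applying Wick's rule to $P_{2k}$ with the
propagator
\begin{equation}
 \mathcal G_z(x,x')=\langle h(x),2z(1-2z\Gamma)^{-1}h(x')\rangle ,
\end{equation}
the inner product being extended bilinearly. Then $c_0=1$, and every $c_k$ is
holomorphic off $[z_*,\infty)$. We denote the remainder by
\[
 R_{N,L}(z)=G_N(z)-G_\infty(z)\sum_{k<L}c_k(z)N^{-k}.
\]

\begin{theorem}\label{T1}
For every compact subset of $\Omega$ there is a constant $C$ such that, on that
subset,
\[
 |R_{N,L}(z)|\le C^{L+1}L!\,N^{-L}\qquad\text{for all }N,L\ge1 .
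\]
In particular, a suitable $L$ proportional to $N$ gives an exponentially small
error. The sequence $G_N$ is not locally bounded on any connected open set that
strictly contains $\Omega$. Every neighborhood of a point of the wall contains
zeros of infinitely many $G_N$.
\end{theorem}

\begin{proof}
Two facts are verified in Appendix A. First, $R_{N,L}$ has a zero of order
greater than $L$ at $z=0$. Second, on each compact subset of
$\mathbb C\setminus[z_*,\infty)$ there is a $C_0$ with
$|G_\infty c_k|N^{-k}\le t_k:=C_0^{k+1}k!N^{-k}$.

Take a smoothly bounded domain $\Omega'\Subset\Omega$ that contains the origin
and the given compact set. Let $C_0$ belong to $\overline{\Omega'}$, and put
$L_N=\lceil N/2C_0\rceil$. Then $t_k/t_{k-1}\le\frac12$ for $k<L_N$, and
$t_k/t_{k-1}\ge\frac12$ for $k\ge L_N$. The truncated series in $R_{N,L_N}$ is
therefore bounded by $2C_0$, and \eqref{subexp} gives
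$|R_{N,L_N}|\le e^{o(N)}$ on $\overline{\Omega'}$.

Let $g>0$ be the Green function of $\Omega'$ with pole at $0$. Because of the
zero at the origin, $\log|R_{N,L_N}|+L_Ng$ is subharmonic. By the maximum
principle it is at most $o(N)$. Hence $|R_{N,L_N}|\le C_1e^{-cN}$ on the compact
set, for some $c>0$.

For general $L$, the difference $|R_{N,L}-R_{N,L_N}|$ is at most $2t_L$ if
$L\le L_N$, and at most $2^{L+1}t_L$ if $L>L_N$. Since
$e^{-cN}\le L!(cN)^{-L}$, the bound follows.

The statement on larger sets follows from the definition of $\Omega$. Finally,
suppose that a disc around a point of the wall is free of zeros for all large
$N$. On this disc the functions $N^{-1}\log|G_N|$ are harmonic and uniformly
bounded above. They tend to $0$ on its intersection with $\Omega$, where
$G_N\to G_\infty\ne0$. By Harnack's theorem and the identity principle they tend
to $0$ on the whole disc. The disc then lies in $\Omega$, a contradiction.
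\end{proof}

\subsection{Instantons}
By Theorem~\ref{T1}, it is enough to exclude exponential growth in order to
justify the series. We call a density $\rho$ that attains the infimum
\eqref{zc} a {\em critical instanton}, and $\phi_{m(\rho)}$ its {\em field}.

\begin{theorem}\label{T2}
Let $y_0\ne0$. Suppose that no critical instanton has a field $\phi$ for which
$e^{2iy_0\phi}$ is constant almost everywhere. Then $z_c+iy_0\in\Omega$. In
particular, if $\mathcal B$ is continuous, then the open set $\Omega$ contains
$\{\re z\le z_c\}\setminus\{z_c\}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{L1} and \eqref{real}, it suffices to show that $\Theta(z)\le0$ for
$z$ near $z_0=z_c+iy_0$. The expression in the definition of $\Theta$ is not
positive when $\|v\|\ge2b$. For small $v$ it equals
\[
 2(\beta^2-y^2)\langle v,\Gamma v\rangle-\beta\|v\|^2+O(\|v\|^3).
\]
Since $2z_c\lambda_1\le1$ and $y_0\neq0$, we have
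$2\max(z_c^2-y_0^2,0)\lambda_1<z_c$. So there is an $r>0$ such that the
expression is not positive for $\|v\|\le r$ and $z$ near $z_0$.

If the claim were false, the expression would be positive along sequences
$z_n\to z_0$ and $v_n$ with $r\le\|v_n\|\le2b$. We may assume that $v_n$
converges weakly to some $v$. Then $\phi_{v_n}\to\phi_v$ pointwise and
boundedly, and with \eqref{subg} we get
\[
 z_c\max(r^2,\|v\|^2)\le\log\Big|\int e^{2z_0\phi_v}\Big|
 \le\log\int e^{2z_c\phi_v}\le z_c\|v\|^2 .
\]
Thus $v\ne0$ and equality holds throughout. Equality in the middle means that
$e^{2iy_0\phi_v}$ is constant almost everywhere. By \eqref{gibbs}, equality on
the right means that $v=m(\rho)$ for a critical instanton $\rho$. This
contradicts the hypothesis.

The field $\phi$ of a critical instanton has $\int\phi=0$ and
$\int\phi\rho=\|m(\rho)\|^2>0$, so it is not constant. If it is continuous, its
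range is an interval, and $e^{2iy_0\phi}$ is not constant either.
\end{proof}

\section{The Lego problem class}
\subsection{Definition}
Divide $\K$ into $M\ge2$ bins with volumes $w_n>0$ and indicator functions
$\vartheta_n$, and let $h=((\vartheta_n-w_n)/\sqrt{w_n})_{n\le M}$. If bin $n$
holds $S_n$ points, then $D_N=N\chi^2(S/N)$ with $\chi^2(p)=\sum p_n^2/w_n-1$.
By Jensen's inequality, only densities that are constant on the bins matter in
\eqref{zc}. If $p_n$ is the mass of bin $n$ and $r_n=p_n/w_n$, then
$I=\sum p_n\log r_n$ and $\|m\|^2=\chi^2(p)$, and the field equals $r_n-1$ on
bin $n$. We assume that $w=\min w_n<\frac12$. This excludes only two equal bins,
which is the Curie--Weiss model.

\subsection{The wall}
The next theorem shows that continuity cannot be dropped from the last statement
of Theorem~\ref{T2}. We claim no novelty for the value of $z_c$: the reduction
to one exceptional bin is in \cite{HK}, and the remaining inequality is
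Hoeffding's \cite{Hoe}. A similar alignment of phases underlies
\cite[Theorem 1.2]{SZ}.

\begin{theorem}\label{T3}
Let $w<\frac12$ and $\theta=\log\frac{1-w}w$. Then $z_c=\theta/(2\sinh\theta)$,
and the points of the line $\re z=z_c$ that lie outside $\Omega$ are exactly
\[
 z=\frac{\theta+i\pi k}{2\sinh\theta},\qquad k\in\mathbb Z .
\]
\end{theorem}

\begin{proof}
Put $\beta=\theta/(2\sinh\theta)<\frac12$, and let $p$ minimize $I-\beta\chi^2$.
The minimum is interior, so $\log r_n-2\beta r_n$ does not depend on $n$. Either
all $r_n$ equal $1$, or they take two values, of which the larger exceeds
$1/(2\beta)$. The Hessian is diagonal with entries $(1/r_n-2\beta)/w_n$, and at
a minimum on the simplex at most one of these is negative. So the larger value
belongs to a single bin $n$. Then $p_n>w_n$ and $I-\beta\chi^2=f(p_n)$, where
\[
 f(t)=t\log\frac t{w_n}+(1-t)\log\frac{1-t}{1-w_n}
      -\beta\frac{(t-w_n)^2}{w_n(1-w_n)}.
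\]
If $w_n\ge\frac12$, then $f''>0$, and hence $f>0$, on $(w_n,1)$. If $w_n=w$,
then $f(1-w)=0$, so the affine function $f(t)-f(1-t)$ vanishes identically. Thus
$f$ has double zeros at $w$ and $1-w$, where $f''>0$. As $f''$ has only two
zeros, $f$ is positive elsewhere. If $w<w_n<\frac12$, the same argument applies
with a strictly larger value of $\beta$, so $f>0$ on $(w_n,1)$.

It follows that $z_c=\beta$. The critical instantons have $r_n=e^\theta$ on one
smallest bin and $r_n=e^{-\theta}$ on all other bins. The two values of their
field differ by $2\sinh\theta$, so Theorem~\ref{T2} puts all unlisted points of
the line in $\Omega$.

Now let $z=z_c+iy$ be a listed point. All zeros of $I-z_c\chi^2$ are
non-degenerate minima. At the uniform density this holds because $2z_c<1$. At an
instanton the Hessian is positive on variations within the other bins, and on
the complementary direction, which is orthogonal to these for the Hessian, it
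equals $f''(1-w)>0$. Near an instanton $p$ with exceptional bin $n$, write
$S=Np+\sqrt N\zeta$. Then
\[
 D_N=N\chi^2(p)+4\sinh\theta\,(S_n-Np_n)+\sum_j\zeta_j^2/w_j .
\]
Since $4y\sinh\theta\in2\pi\mathbb Z$, the first two terms contribute a factor
$e^{iN\varphi}$ to $e^{iyD_N}$, with $\varphi$ real and independent of $S$ and
$N$. Stirling's formula and Laplace's method for the multinomial sum now give
\[
 G_N(z)=G_\infty(z)+Ce^{iN\varphi}+o(1).
\]
The instantons are permutations of one another, and each contributes the same
convergent Gaussian integral to $C$. Hence $C\ne0$, and $z\notin\Omega$ by
Theorem~\ref{T1}.
\end{proof}

\section{The $L_2^*$-discrepancy and the Wiener problem class}
\subsection{Definition}
Here $\Hs=L^2(\K)$, and $h(x)$ is the function
$t\mapsto\prod_\nu\mathbf 1(x^\nu\le t^\nu)-\prod_\nu t^\nu$. The map $h$ is
continuous, so Theorems \ref{T1} and \ref{T2} apply in every dimension. We have
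$b\le1$, and $b^2=\frac13$ if $s=1$. If $F_\rho$ is the distribution function of
$\rho$, then $m(\rho)=F_\rho-\prod_\nu t^\nu$.

\subsection{Instantons}
\begin{theorem}\label{T4}
For the $L_2^*$-discrepancy, $z_c=z_*=\pi^2/2$ if $s=1$, and $z_c<z_*$ if
$s\ge2$. Moreover $z_*\ge\frac126^{s/2}$, whereas
\[
 z_c=s\Big(\log s+\log\log s+\log\frac4e+o(1)\Big)\qquad(s\to\infty).
\]
\end{theorem}

The value for $s=1$ is the one found in \cite{HK}. To prove it we use the
Lebedev--Milin inequality, as is done for related models in \cite{MR}. This
inequality states that a real $f\in H^{1/2}$ of mean zero on the circle of unit
length satisfies $\log\int e^f\le\sum_{k\ge1}k|\hat f(k)|^2$; see
\cite[Proposition 1.5]{MR}.

\begin{proof}
Let $s=1$, so that $\lambda_1=\pi^{-2}$. If $\phi_v=\sum a_k\sqrt2\cos k\pi x$,
then $\|v\|^2=\int\phi_v'^2=\pi^2\sum k^2a_k^2$. The inequality, applied to the
even extension of $\phi_v$, gives
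$\log\int e^{\phi_v}\le\frac12\sum ka_k^2\le\|v\|^2/(2\pi^2)$. Hence
$z_c\ge\pi^2/2=z_*$.

In any dimension, direct integration gives
\[
 \lambda_1^2\le\iint\mathcal B^2=6^{-s}-2(2/15)^s+9^{-s}\le6^{-s}.
\]
The trial density $\prod_\nu4(1-x^\nu)^3$ in \eqref{zc} gives
\[
 z_c\le\frac{s(\log4-3/4)}{(32/45)^s-2(7/15)^s+3^{-s}}.
\]
For $s=2$ these bounds yield $z_c<7.03$ and $z_*>7.39$. For $s=3$ they yield
$z_c<9.9$ and $z_*>14$. For $s\ge4$ the denominator exceeds $0.62\,(32/45)^s$,
so that $z_c<1.03\,s\,(45/32)^s<\frac126^{s/2}\le z_*$. The asymptotic formula
is proved in Appendix B.
\end{proof}

One family of densities on $[0,1]$ is needed both there and below. It is the
isothermal profile of one-dimensional gravity \cite{Ryb}, cut off at $x=1$:
$\rho_a(x)=a/(\tanh a\cosh^2ax)$. For a density $\rho$ on $[0,1]$, let
$\mu(\rho)=\int(1-F_\rho^2)$ be the expected maximum of two independent samples.
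From $F_{\rho_a}\ge\tanh ax$ and $\int_0^1\log(1-\tau^2)\,d\tau=\log(4/e^2)$ we
obtain
\begin{equation}
 \mu(\rho_a)\le\frac1a,\qquad I(\rho_a)=\log\frac{4a}{e^2}+O(e^{-a})
 \quad(a\to\infty). \label{trial}
\end{equation}
If $s=1$ and $q$ is the quantile function of $\rho$, then
$\|m(\rho)\|^2=\int(q-\tau)^2d\tau\ge\frac13-\mu(\rho)$. So \eqref{lower}, with
$\rho=\rho_\beta$, gives
\begin{equation}
 u(\beta)\ge\frac\beta3-\log\frac{4\beta}e-O(e^{-\beta})\qquad
 (s=1,\ \beta\to\infty). \label{realgrowth}
\end{equation}

\subsection{The wall in one dimension}
Far from the origin, the wall lies where the continuation of the main term in
\eqref{realgrowth} has real part zero.

\begin{theorem}\label{T5}
Consider the $L_2^*$-discrepancy with $s=1$.
\begin{itemize}
\item[(a)] There is a $Y$ such that $\beta+iy\in\Omega$ whenever $|y|>Y$ and
$\beta<3\log(4|y|/e)-|y|^{-9/8}$.
\item[(b)] For every $\ep>0$, the set of $z\in\Omega$ with
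$\re z>3\log(4|z|/e)+\ep$ is bounded.
\end{itemize}
Hence the wall is unbounded, and on it $\re z=3\log(4|z|/e)+o(1)$ as
$|z|\to\infty$.
\end{theorem}

For (a) we fix a large $y>0$ and put $\beta_0=3\log(4y/e)-y^{-9/8}$. By complex
conjugation and \eqref{real}, it suffices to prove
\begin{equation}
 \limsup_{N\to\infty}\frac1N\log|G_N(\beta+iy)|\le0\qquad
 \text{for }0\le\beta\le\beta_0 . \label{goal}
\end{equation}
In the spirit of the method of steepest descent, we rotate the spacings between
the points into the complex plane, by angles that depend on the configuration.
Part (b) will then follow from (a) and \eqref{realgrowth}.

\subsubsection{Deformation of the spacings}
Order the points, put $x_0=0$ and $x_{N+1}=1$, and let $\ell_j=x_{j+1}-x_j$ for
$0\le j\le N$. The spacings range over the simplex
$\Delta=\{\ell_j\ge0,\ \sum\ell_j=1\}$. Let $\xi_k=x_k-(k-\frac12)/N$, and let
$q(\tau)=x_k$ on $((k-1)/N,k/N]$. Then
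\begin{equation}
 D_N=N\int_0^1(q-\tau)^2d\tau=\frac1{12N}+\sum_{k=1}^N\xi_k^2,\qquad
 G_N(z)=N!\int_\Delta e^{zD_N}d\ell_1\cdots d\ell_N . \label{simplex}
\end{equation}
Let $\Psi$ be the primitive of $q-\tau$ whose values $\Psi_j=\Psi(j/N)$ satisfy
\begin{equation}
 \sum_{j=0}^N\ell_j\Psi_j=0 . \label{center}
\end{equation}
Since $\Psi_k-\Psi_{k-1}=\xi_k/N$, summation by parts gives, for any numbers
$a_j$,
\begin{equation}
 \frac1N\sum_{k=1}^N\xi_k\sum_{j<k}a_j=\sum_{j=0}^Na_j(\Psi_N-\Psi_j).
 \label{parts}
\end{equation}
With $a_j=\ell_j$ this reads $\int q\Psi'=\Psi(1)$. Subtracting
$\int\tau\Psi'=\Psi(1)-\int\Psi$, we find that $D_N=N\int\Psi$.

Let $\Ps$ be the set of functions $\Psi\in C[0,1]$ that have a zero and for
which $\Psi+\tau^2/2$ is convex with slopes in $[0,1]$. It is compact in the
uniform norm, and it contains the function $\Psi$ of every configuration, for
every $N$. Writing $r_+=\max(r,0)$, we put
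\[
 \alpha=\alpha(\Psi)=\Big(3\int\Psi_+\Big)^{1/3},\qquad
 \kappa=\kappa(\Psi)=\begin{cases}2y&\text{if }\alpha\le0.8,\\
 y^{6/5}&\text{if }\alpha\ge0.9,\end{cases}
\]
with $\kappa$ linear in $\alpha$ in between. The deformed spacings are
\begin{equation}
 \tilde\ell_j=\ell_j(1-i\kappa\Psi_j).
\end{equation}
By \eqref{center}, they still add up to one. Replacing $\kappa$ by $t\kappa$,
$0\le t\le1$, gives a Lipschitz homotopy that keeps each face $\{\ell_j=0\}$
inside the complex hyperplane $\{\tilde\ell_j=0\}$. The integrand of
\eqref{simplex} extends to a holomorphic $N$-form, which is closed and restricts
to zero on these hyperplanes. By Stokes' theorem the deformation does not change
the integral.

The point $x_k$ moves to $x_k+i\eta_k$, with
$\eta_k=-\kappa\sum_{j<k}\ell_j\Psi_j$. By \eqref{center} and \eqref{parts},
$\sum\xi_k\eta_k=N\kappa\sum\ell_j\Psi_j^2$. The deformed discrepancy
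$\tilde D_N$ therefore satisfies
\begin{equation}
 \re(z\tilde D_N)=\beta\Big(D_N-\sum\eta_k^2\Big)-2y\sum\xi_k\eta_k
 \le N\beta_0\int\Psi-2Ny\kappa\sum_j\ell_j\Psi_j^2 . \label{gain}
\end{equation}

In the coordinates $\ell_1,\dots,\ell_N$, the partial derivatives of
$\kappa\Psi_j$ are bounded almost everywhere by a constant $C$ that depends only
on $y$. So the Jacobian matrix is
$\mathrm{diag}(1-i\kappa\Psi_j)\,(1+T)$, with $|T_{jl}|\le C\ell_j$. Expansion
in principal minors and Hadamard's inequality give
\[
 |\det(1+T)|\le\sum_{n\ge0}C^nn^{n/2}\sum_{|J|=n}\prod_{j\in J}\ell_j
 \le\sum_{n\ge0}\frac{C^nn^{n/2}}{n!}=:C' ,
\]
which does not depend on $N$.

Let $\lambda$ and $\sigma$ be real numbers such that
$Q(r)=\lambda+\sigma r+2y\kappa r^2$ is positive on $\mathbb R$. By
\eqref{center}, $2y\kappa\sum\ell_j\Psi_j^2=\sum\ell_jQ(\Psi_j)-\lambda$. We
insert this in \eqref{gain} and drop the term $j=0$. The deformed integrand,
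including the Jacobian, is then bounded in modulus by
\begin{equation}
 C'\exp\Big(N\lambda+N\beta_0\int\Psi\Big)
 \prod_{j=1}^N\sqrt{1+\kappa^2\Psi_j^2}\;e^{-N\ell_jQ(\Psi_j)} . \label{bound}
\end{equation}

Fix $\ep>0$ and $\Psi^0\in\Ps$, and choose $\lambda,\sigma$ for $\Psi^0$. There
is a neighborhood of $\Psi^0$, independent of $N$, on which replacing $\Psi$ and
$\kappa(\Psi)$ by $\Psi^0$ and $\kappa(\Psi^0)$ changes \eqref{bound} by a
factor at most $e^{\ep N}$. Here we use that $\sum\ell_j=1$. After this
replacement we integrate each $\ell_j$ over $(0,\infty)$, which gives
$\prod_j1/(NQ(\Psi^0_j))$. Finitely many such neighborhoods cover $\Ps$. Using
$N!/N^N=e^{-N+o(N)}$ and the convergence of Riemann sums, we conclude that
\begin{align}
 &\limsup_{N\to\infty}\frac1N\log|G_N(z)|\le
 \sup_{\Psi\in\Ps}\,\inf_{\lambda,\sigma}\int_0^1p(\Psi(\tau))\,d\tau ,
 \label{var}\\
 &p(r)=\beta_0r+\lambda-1+
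 \log\frac{\sqrt{1+\kappa^2r^2}}{\lambda+\sigma r+2y\kappa r^2},\qquad
 \kappa=\kappa(\Psi). \notag
\end{align}

\subsubsection{To the left of the wall}
We show that the right-hand side of \eqref{var} is not positive. The following
comparison with a parabola is proved in Appendix C.

\begin{lemma}\label{L2}
If $\Psi\in\Ps$, then $\alpha\le1$ and $\max\Psi\le\alpha^2/2$. For every convex
$f\in C^2[0,\infty)$,
\[
 \int_0^1f(\Psi_+)\,d\tau\le
 \int_0^\alpha f\Big(\frac{\alpha^2-\tau^2}2\Big)d\tau+(1-\alpha)f(0).
\]
\end{lemma}

\paragraph{The case $\alpha\le0.8$.}
Here $\kappa=2y$ and $\Psi\le0.32$. Take $\lambda=1$ and $\sigma=\beta_0$, and
write $t=2yr$ and $\delta=\beta_0/(2y)$. Using $\log(1+a)\ge a-a^2$ for
$|a|\le\frac12$, we get
\[
 p(r)=\delta t-\tfrac12\log(1+t^2)-\log\Big(1+\frac{\delta t}{1+t^2}\Big)
 \le(\delta t+\delta^2)\frac{t^2}{1+t^2}-\tfrac12\log(1+t^2).
\]
If $\delta t\le\frac14$, this is not positive, because
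$t^2/(1+t^2)\le\log(1+t^2)$. If $\delta t>\frac14$ and $r\le0.32$, it is at most
\[
 0.32\,\beta_0+\delta^2+\log4\delta=-0.04\log y+O(\log\log y)<0 .
\]
Thus $p(\Psi)\le0$ everywhere.

\paragraph{The case $\alpha>0.8$.}
Take $\lambda=y^{-6/5}$ and $\sigma=0$, and define $r_0>0$ by
$2y\kappa r_0^2=\lambda$. Since $\lambda\kappa\le1$, we have $\kappa r_0\le1$.
For $r\ge0$ and $\bar r=r+r_0$,
\[
 \frac r{r^2+r_0^2}\le\frac1{\bar r}+\frac{r_0}{\bar r^2},\qquad
 \frac1{r^2+r_0^2}\le\frac2{\bar r^2},
\]
and therefore
\[
 \frac{\sqrt{1+\kappa^2r^2}}{\lambda+2y\kappa r^2}
 \le\frac{1+\kappa r}{2y\kappa(r^2+r_0^2)}
 \le\frac1{2y\bar r}\Big(1+\frac3{\kappa\bar r}\Big).
\]
The last expression is decreasing in $r$, and it is log-convex as a sum of two
log-convex functions. So
\[
 f(r)=\beta_0r+\lambda-1+
 \log\Big[\frac1{2y\bar r}\Big(1+\frac3{\kappa\bar r}\Big)\Big]
\]
is convex on $[0,\infty)$, and $p(r)\le f(r_+)$ for all real $r$. At $r=0$ the
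square bracket equals $(\kappa r_0+3)/\lambda\le4/\lambda$, so that
$f(0)\le\frac65\log y+1$. Using $\bar r\ge r$, we also have
\[
 \int_0^\alpha f\Big(\frac{\alpha^2-\tau^2}2\Big)d\tau\le
 \frac{\beta_0\alpha^3}3-\alpha\log\frac{4y\alpha^2}e+\lambda
 +O\Big(\frac{\log\kappa}\kappa\Big).
\]
We insert the value of $\beta_0$, and use $-2\alpha\log\alpha\le2(1-\alpha)$ and
$\alpha-\alpha^3\ge1.44\,(1-\alpha)$. Lemma~\ref{L2} then gives
\[
 \int p(\Psi)\le-\frac{\alpha^3}3\,y^{-9/8}-(1-\alpha)(0.24\log y-3)
 +y^{-6/5}+O\Big(\frac{\log\kappa}\kappa\Big),
\]
with an absolute implied constant. For large $y$ the second term is not
positive. If $\alpha\le0.9$, it outweighs the last two terms. If $\alpha\ge0.9$,
then $\kappa=y^{6/5}$, the last two terms are $O(y^{-6/5}\log y)$, and the first
term outweighs them. This proves \eqref{goal}, and with it Theorem~\ref{T5}(a).

\subsubsection{To the right of the wall}
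We straighten the curve by a conformal map and show that $\Omega$ leaves too
little room for the growth \eqref{realgrowth} if it reaches further to the
right. The argument is modeled on the usual estimates for half-plane capacity.
Put
\[
 \Phi(z)=\frac z3-\log\frac{4z}e-2z^{-9/8}.
\]
If $|\omega|$ is large and $|\arg\omega|<2\pi/3$, the contraction principle
gives a unique solution $z=Z(\omega)$ of $\Phi(z)=\omega$ in the disc
$|z-3\omega|\le|\omega|$. The map $Z$ is holomorphic, injective and real on the
real axis, and $Z(\omega)=3\omega+O(\log|\omega|)$. For imaginary $\omega$, the
point $Z(\omega)=\beta+iy$ satisfies
\[
 \beta=3\log\frac{4|y|}e-\Big(6\sin\frac\pi{16}+o(1)\Big)|y|^{-9/8}.
\]
Since $6\sin(\pi/16)>1$, part (a) provides an $R$ such that $Z(\omega)\in\Omega$
for all imaginary $\omega$ with $|\omega|\ge R$.

On the half-circle $|\omega|=R$, $\re\omega\ge0$, the function $u\circ Z$ is
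bounded above, and near the end points it is not positive. So there is a $C>0$
such that $u(Z(\omega))\le C\re(1/\omega)$ on this half-circle. For
$\re\omega>0$ define
\[
 U(\omega)=\max\{0,\ u(Z(\omega))-C\re(1/\omega)\}\ \text{ if }|\omega|>R,
 \qquad U(\omega)=0\ \text{ if }|\omega|\le R .
\]
Then $U$ is subharmonic and vanishes near the imaginary axis. Because
$b^2=\frac13$, it satisfies $U\le\re\omega+O(\log|\omega|)$ at infinity. By the
Phragm\'en--Lindel\"of principle, the superharmonic function
\[
 W(\omega)=\re\omega-U(\omega)
\]
is non-negative. It equals $\re\omega$ wherever $Z(\omega)\in\Omega$.

For large real $\omega$, \eqref{realgrowth} gives $u(Z(\omega))\ge\omega$, and
so $W(\omega)\le C/\omega$. For every $a>0$, $W$ dominates the Poisson integral
of its values on the line $\re\omega=a$:
\[
 \frac C\omega\ge W(\omega)\ge\frac1\pi\int_{\mathbb R}
 \frac{(\omega-a)\,W(a+it)}{(\omega-a)^2+t^2}\,dt .
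\]
We multiply by $\omega$, let $\omega\to\infty$, and obtain from Fatou's lemma
\begin{equation}
 \int_{\mathbb R}W(a+it)\,dt\le\pi C\qquad\text{for all }a>0 . \label{line}
\end{equation}

Now let $z_0\in\Omega$ have large modulus, put $\omega_0=\Phi(z_0)$, and suppose
that $a=\re\omega_0>0$. Then $z_0=Z(\omega_0)$. A path from $z_0$ to the origin
within $\Omega$ must leave the image under $Z$ of the disc
$|\omega-\omega_0|<a/2$. So this disc contains a curve from its center to its
boundary on which $W\ge a/2$. By Beurling's projection theorem, such a curve has
harmonic measure at least $\frac2\pi\arcsin\frac13>\frac15$ from every point of
the concentric disc of half the radius. Hence
\begin{equation}
 W\ge a/10\quad\text{on }|\omega-\omega_0|<a/4 . \label{disc}
\end{equation}
Comparison with \eqref{line} shows that $a\le a_0:=\sqrt{20\pi C}$. The disc in
\eqref{disc} therefore lies in the strip $0<\re\omega<2a_0$, over which $W$ is
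integrable by \eqref{line}. The integral of $W$ over this disc is at least
$\pi a^3/160$, and it must tend to zero as $z_0\to\infty$. So $a\to0$, which
proves Theorem~\ref{T5}(b). \qed

\section{Conclusion}
For the discrepancies considered here, the $1/N$ series is valid on the whole
domain $\Omega$ in which the generating function does not grow exponentially,
and zeros of $G_N$ accumulate at every point of the wall. Real instantons
determine where the wall meets the real axis. For the $L_2^*$-discrepancy this
point is the first singularity of $G_\infty$ only when $s=1$. It grows like
$s\log s$, while the singularity recedes exponentially.

For continuous kernels the wall touches the vertical line through this point
nowhere else. For the one-dimensional $L_2^*$-discrepancy it is asymptotic to
$\re z=3\log(4|z|/e)$. We have not determined its exact shape at bounded
distance from the origin, nor its asymptote for $s\ge2$.

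\section*{Appendix A: The coefficients}
Let $\gamma$ be the centered Gaussian field with covariance $\mathcal B$, so
that $\int\gamma=0$, and let $\psi=\sqrt{2z}\,\gamma$. The path integral of
\cite{HK} is $G_N(z)=\E[(\int e^{\psi/\sqrt N})^N]$. By \eqref{PV},
\[
 \Big(\int e^{\psi/\sqrt N}\Big)^N=e^{J_2/2}\sum_{l\ge0}N^{-l/2}P_l
\]
as formal power series in $\psi$, with finitely many terms in each degree. For
$l\ge1$,
\[
 P_l=\sum_{n=1}^{l}\frac1{n!}
 \sum_{\substack{j_1,\dots,j_n\ge3\\ j_1+\dots+j_n=l+2n}}V_{j_1}\cdots V_{j_n},
\]
and the $n$-th term has degree $l+2n$ in $\psi$. So odd $l$ do not contribute to
the expectation. For small $z>0$ we have $\E[e^{J_2/2}]=G_\infty(z)$, and under
the normalized weight $e^{J_2/2}$ the field $\psi$ is Gaussian with covariance
$\mathcal G_z$. Hence $\E[e^{J_2/2}P_{2k}]=G_\infty c_k$. This shows that
$G_N=G_\infty\sum_kc_kN^{-k}$ as Taylor series in $z$, and that $c_k=O(z^{k+1})$
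for $k\ge1$. Thus $R_{N,L}=O(z^{L+1})$.

On a compact subset of $\mathbb C\setminus[z_*,\infty)$ we have
$\sup|\mathcal G_z|\le B$ for some $B\ge1$. The absolute values of the
coefficients of $V_j$ add up to at most the coefficient of $t^j$ in
$-\log(2-e^t)$. This is at most $3^j$, as one sees by putting $t=\frac13$. For
$l=2k$ the inner sum above has at most $4^k$ terms. A monomial of degree $2k+2n$
has at most $2^{k+n}(k+n)!$ Wick pairings, each bounded by $B^{k+n}$. Since
$(k+n)!/n!\le2^{k+n}k!$, we get for $k\ge1$
\[
 |c_k|\le\sum_{n=1}^{2k}4^k(18B)^{k+n}\frac{(k+n)!}{n!}
 \le2k\,4^k(36B)^{3k}\,k! .
\]

\section*{Appendix B: The threshold in high dimension}
For the upper bound take $\rho=\rho_a^{\otimes s}$ with $a=s\log s$. By
\eqref{trial}, $\|F_\rho\|^2=(1-\mu(\rho_a))^s\ge1-1/\log s$. Also
$\|m(\rho)\|\ge\|F_\rho\|-3^{-s/2}$. Hence
\[
 z_c\le s\log\frac{4a}{e^2}\,\Big(1+\frac1{\log s}+O(\log^{-2}s)\Big)
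 =s\Big(\log\frac{4a}e+o(1)\Big).
\]

For the lower bound fix $\delta\in(0,1)$, and let $\beta$ be the larger solution
of
\begin{equation}
 \beta=s\log\frac{4(1-\delta)\beta}e,\qquad\text{so that}\qquad
 \beta=s\Big(\log\frac{4(1-\delta)s\log s}e+o(1)\Big). \label{beta}
\end{equation}
We show that, for large $s$ and every $v$ with $\|v\|=t$,
\begin{equation}
 \log\int e^{\phi_v}\le t^2\Big(\frac1{4\beta}+\frac2{s^2}\Big). \label{claim}
\end{equation}
By \eqref{subg} this gives $z_c\ge\beta-O(\log^2s)$, and letting $\delta\to0$
completes the proof.

Write $\phi_v=f-\bar f$, where $f(x)$ is the integral of $v$ over the box
$\prod_\nu[x^\nu,1]$ and $\bar f=\int f$. By the Cauchy--Schwarz inequality,
\[
 |f(x)|\le t\prod_\nu(1-x^\nu)^{1/2}\le te^{-|x|_1/2},\qquad
 |\bar f|\le3^{-s/2}t,\qquad |x|_1=\sum_\nu x^\nu .
\]
If $t\ge4\beta$, then \eqref{claim} follows from $\phi_v\le t$. If $t\le s$, then
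\[
 \log\int e^{\phi_v}\le\int(e^f-1-f)\le\sum_{k\ge2}\frac{t^k}{k!\,(1+k/2)^s}
 \le\frac{t^2}{s^2}\big(s^32^{-s}+(e/3)^s\big),
\]
where we treated $k\le3$ and $k\ge4$ separately. This gives \eqref{claim} as
well.

For $s\le t\le4\beta$ we split $\int e^f$ into three parts. On $|x|_1>4\log s$
we have $f\le1$, so this part is at most $e$. The set $\delta<|x|_1\le4\log s$
has volume at most $(4\log s)^s/s!=e^{-(1+o(1))\beta}$. On it,
$f\le te^{-\delta/2}\le t^2/4\beta+\beta e^{-\delta}$. So this part is at most
$e^{t^2/4\beta}$.

By the Gibbs principle, the logarithm of the remaining part equals
$\int f\rho-I(\rho)$ for some density $\rho$ supported in $|x|_1\le\delta$. Here
$\int f\rho=\langle v,F_\rho\rangle\le t^2/4\beta+\beta\|F_\rho\|^2$. Let $x,x'$
be independent samples from $\rho$, and put $X=\sum_\nu\max(x^\nu,x'^\nu)$ and
$\bar\mu=\E X$. Since $X\le2\delta$,
\[
 \|F_\rho\|^2=\E\prod_\nu\big(1-\max(x^\nu,x'^\nu)\big)\le\E e^{-X}
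 \le1-(1-\delta)\bar\mu .
\]
For each marginal $\rho_\nu$, Jensen's inequality gives
\[
 \log\mu(\rho_\nu)\ge\int\rho_\nu\log\frac{1-F_{\rho_\nu}^2}{\rho_\nu}
 =\log\frac4{e^2}-I(\rho_\nu).
\]
As $\sum\mu(\rho_\nu)=\bar\mu$, it follows that
$I(\rho)\ge\sum I(\rho_\nu)\ge s\log(4s/(e^2\bar\mu))$. Therefore
\[
 \beta\|F_\rho\|^2-I(\rho)\le\beta-(1-\delta)\beta\bar\mu
 -s\log\frac{4s}{e^2\bar\mu}\le\beta-s\log\frac{4(1-\delta)\beta}e=0 ,
\]
where we maximized over $\bar\mu$ and used \eqref{beta}. So the third part is at
most $e^{t^2/4\beta}$ too. Altogether
\[
 \log\int e^{\phi_v}\le\frac{t^2}{4\beta}+\log(2+e)+|\bar f|
 \le\frac{t^2}{4\beta}+2 ,
\]
which implies \eqref{claim} because $t\ge s$.

\section*{Appendix C: Proof of Lemma \ref{L2}}
For $r\ge0$ let $A(r)=\int(\Psi-r)_+$. Since $\Psi$ has a zero, no component of
$\{\Psi>r\}$ is all of $[0,1]$. On a component $(a,c)$ with $\Psi(a)=\Psi(c)=r$,
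the convexity of $\Psi+\tau^2/2$ gives $\Psi-r\le\frac12(\tau-a)(c-\tau)$. Such
a component contributes at most $(c-a)^3/12$ to $A(r)$. On a component $[0,c)$,
the bound $\Psi'\ge-\tau$ gives $\Psi-r\le\frac12(c^2-\tau^2)$, so it
contributes at most $c^3/3$. A component $(a,1]$ is treated in the same way with
$\Psi'\le1-\tau$. Hence
\[
 3A(r)\le|\{\Psi>r\}|^3 .
\]
In particular $\alpha\le1$. Since $A'(r)=-|\{\Psi>r\}|$ almost everywhere, the
function $(3A)^{2/3}$ decreases at a rate of at least $2$ as long as it is
positive. Thus
\[
 A(r)\le\tfrac13(\alpha^2-2r)_+^{3/2},
\]
with equality at $r=0$. This shows that $\max\Psi\le\alpha^2/2$. The right-hand
side is the function $A$ of the parabola $\frac12(\alpha^2-\tau^2)_+$. The
inequality of the lemma now follows from $f''\ge0$ and
\[
 \int f(\Psi_+)=f(0)+f'(0)A(0)+\int_0^\infty f''(r)A(r)\,dr .
\]

\end{document}
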